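# Every Pattern of Linear Regularity, Strong CHIP, and CHIP Occurs: Examples in Optimal Dimension

Claude

*Autonomous unpublished manuscript*

Bauschke, Borwein, and Tseng separated bounded linear regularity, strong CHIP, and CHIP by pairs of convex cones in $\mathbb R^4$, and proved that no smaller space will do. We determine how far this separation extends to larger collections.

For $m\ge2$ closed convex cones, the three properties and the order of the best error bound can be prescribed *independently for all subcollections of two or more cones*. Dimension $m+2$ always suffices, and this is optimal. If only subcollections of at most $k\ge2$ cones may be irregular, then dimension $2k$ suffices for every $m$. This is optimal for $m\ge4^kk^{k+1}$.

Keywords: Bounded linear regularity, CHIP, strong CHIP, error bound, convex cone, van Kampen–Flores theorem

2020 Mathematics Subject Classification: Primary 90C25; Secondary 52A20, 52A35

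## 1. Introduction

Let $K_1,\dots,K_m$ be closed convex cones in a Euclidean space $X$. For a nonempty set $I\subseteq[m]:=\{1,\dots,m\}$, put
$$K_I:=\bigcap_{i\in I}K_i,\qquad r_I(x):=\max_{i\in I}d(x,K_i).$$
The subcollection $I$ may have the following properties.

**"regularity"** There is $\kappa>0$ with $d(x,K_I)\le\kappa r_I(x)$ for all $x\in X$.

**"strong CHIP"** $N_{K_I}(x)=\sum_{i\in I}N_{K_i}(x)$ at each $x\in K_I$.

**"CHIP"** $T_{K_I}(x)=\bigcap_{i\in I}T_{K_i}(x)$ at each $x\in K_I$.

By homogeneity, regularity of cones is the same as *bounded linear regularity*, which asks for the inequality on each bounded set.

Each property implies the next [3]. An irregular subcollection is therefore of one of three *kinds*:

- **S**: it has strong CHIP;
- **C**: it has CHIP but not strong CHIP;
- **F**: it fails CHIP.

Its irregularity is measured by the best error bound
$$e_I(\epsilon):=\sup\{d(x,K_I):\|x\|\le1,\ r_I(x)\le\epsilon\}.$$
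Call $\omega$ a *modulus* if it is a concave homeomorphism of $\mathbb R_+$ with $\omega(\epsilon)/\epsilon\to\infty$ as $\epsilon\downarrow0$. Every irregular $I$ satisfies $e_I\asymp\omega$ for some modulus $\omega$ (Proposition 2.6). Here $\asymp$ means that the ratio stays between two positive constants for small $\epsilon>0$.

A *profile* on $[m]$ is any family $\mathcal I$ of subsets of $[m]$, each with at least two elements, together with a kind and a modulus $\omega_I$ for each $I\in\mathcal I$. The cones *realize* the profile if every nonempty $J\notin\mathcal I$ is regular, and every $I\in\mathcal I$ is of the assigned kind with $e_I\asymp\omega_I$. No compatibility between different subcollections is assumed.

For $2\le k\le m$, let $n(m,k)$ be the least dimension in which one can realize all profiles on $[m]$ whose members have at most $k$ elements.

*Our purpose is to show that every profile is realized, and to find the optimal dimension when $k=m$ and when $m$ is large compared with $k$.*

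Sections 3–6 establish:

(i) $n(m,k)\le\min\{m+2,2k\}$ (Theorem 4.2);

(ii) every modulus is, up to $\asymp$, the best error bound of two cones in $\mathbb R^4$ with strong CHIP (Corollary 4.3);

(iii) $n(m,k)\ge k+2$, and hence $n(m,m)=m+2$ (Corollary 5.2);

(iv) $n(m,k)=2k$ for $m\ge4^kk^{k+1}$ (Corollary 6.2).

Both lower bounds remain valid if the moduli, and the behaviour of subcollections with more than $k$ members, are left unprescribed.

The closest earlier work is that of Bauschke, Borwein, and Tseng [4]. They constructed pairs of kinds S and C in $\mathbb R^4$ and excluded such pairs in $\mathbb R^3$. Their dimension four is the first value of both $m+2$ and $2k$. As they report, the existence of a pair of kind S is due to Bakan [1]; see also [2]. Related separations for a cone and the span of a face appear in [7, 10], and non-Hölderian error bounds for the exponential cone appear in [6]. We know of no earlier result that prescribes the behaviour of all subcollections.

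Item (iv) has a counterpart in combinatorial geometry. Wegner and Perel'man represented each $(k-1)$-dimensional simplicial complex as the nerve of convex sets in $\mathbb R^{2k-1}$, and Tancer [11] proved this optimal. We borrow Tancer's use of the van Kampen–Flores theorem on a second barycentric subdivision. His theorem itself does not apply, because a profile does not force any intersection to be trivial. A dimension count takes the place of disjointness.

Notation follows [9]. We write $T_C$ and $N_C$ for tangent and normal cones, $K^\ominus$ for the negative polar cone, and $\operatorname{ri}$ for the relative interior. We set $K_\emptyset:=X$ and $t^\pm:=\max\{\pm t,0\}$. Every modulus satisfies $\omega(\lambda\epsilon)\le\lambda\omega(\epsilon)$ for $\lambda\ge1$, so none of our statements depends on the choice of Euclidean norm.

## 2. A tool box

In this section, $K_1,\dots,K_m$ are closed convex cones in $X$, and $\emptyset\ne I\subseteq[m]$.

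### Relative interiors

**Fact 2.1.** *Let $C_1,\dots,C_q$ be closed convex sets with intersection $C\neq\emptyset$.*

(i) *If their relative interiors have a common point, then they are boundedly linearly regular. A polyhedral set may be used in place of its relative interior.*

(ii) *Bounded linear regularity implies strong CHIP.*

(iii) *CHIP holds at $x\in C$ if and only if $N_C(x)=\operatorname{cl}\sum_iN_{C_i}(x)$.*

**Proof.** See [3, Corollary 3 and Theorem 3] and [9, Corollary 16.4.2]. □

**Fact 2.2.** *Let $A$ and $B$ be convex cones.*

(i) *If $A\subseteq B$ and $A$ meets $\operatorname{ri}B$, then $\operatorname{ri}A\subseteq\operatorname{ri}B$.*

(ii) *If $\operatorname{ri}A$ meets $\operatorname{ri}B$, then $\operatorname{span}(A\cap B)=\operatorname{span}A\cap\operatorname{span}B$.*

**Proof.** (i): See [9, Corollary 6.5.2]. (ii): $A\cap B$ contains a nonempty open subset of the intersection of the spans. □

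**Proposition 2.3.** *Suppose $I=J_1\cup\dots\cup J_q$, and the sets $\operatorname{ri}K_{J_\alpha}$ have a common point. If every $J_\alpha$ is regular (resp. has strong CHIP), then $I$ is regular (resp. has strong CHIP).*

**Proof.** Fact 2.1 gives $d(\cdot,K_I)\le\kappa\max_\alpha d(\cdot,K_{J_\alpha})$, and $N_{K_I}=\sum_\alpha N_{K_{J_\alpha}}$ on $K_I$. Insert the hypothesis on each $J_\alpha$. □

### Dimensions

The next proof adapts that of [4, Theorem 5.1]. The one after it adapts Radon's proof of Helly's theorem.

**Proposition 2.4.** *If $I$ has CHIP and is irregular, then $\dim K_I\ge3$.*

**Proof.** Otherwise $K_I$ is polyhedral. Take $x_\nu\notin K_I$ with $r_I(x_\nu)/d(x_\nu,K_I)\to0$, and let $z_\nu$ be the projection of $x_\nu$ onto $K_I$. Along a subsequence, all $z_\nu$ lie in the relative interior of one face $\Phi$ of $K_I$, and
$$u_\nu:=(x_\nu-z_\nu)/\|x_\nu-z_\nu\|\to u.$$
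For $K=K_I$ or $K=K_i$ with $i\in I$, the cone $N_K(z_\nu)=K^\ominus\cap\Phi^\perp$ does not depend on $\nu$. Hence neither does $T_K(z_\nu)$. Thus $u\in N_{K_I}(z_1)$, while
$$d(u_\nu,T_{K_i}(z_1))\le d(x_\nu,K_i)/d(x_\nu,K_I)\to0.$$
CHIP yields $u\in T_{K_I}(z_1)$, which is impossible for a unit normal. □

**Proposition 2.5.** *For $\emptyset\ne J\subseteq I$, there is a set $M$ with $J\subseteq M\subseteq I$ such that*
$$\operatorname{ri}K_I\subseteq\operatorname{ri}K_M\quad\text{and}\quad|M|-|J|\le\dim K_J-\dim K_M.$$

**Proof.** We use induction on $|I\setminus J|$. If $K_I$ meets $\operatorname{ri}K_J$, then $M:=J$ works by Fact 2.2.(i). Otherwise choose a minimal $A\subseteq I\setminus J$ with $K_A\cap\operatorname{ri}K_J=\emptyset$. Then $A\ne\emptyset$, and for each $j\in A$ there is $b_j\in K_{A\setminus\{j\}}\cap\operatorname{ri}K_J$.

The $b_j$ are linearly independent modulo $\operatorname{span}K_{J\cup A}$. Indeed, a dependence could be written as
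$$w+\sum_{j\in B}\lambda_jb_j=w'+\sum_{j\in B'}\lambda_jb_j,$$
with $w,w'\in K_{J\cup A}$, positive $\lambda_j$, and disjoint $B,B'\subseteq A$, not both empty. The common value lies in $\operatorname{ri}K_J$. It also lies in $K_l$ for each $l\in A$, since $l$ is absent from $B$ or from $B'$. This contradicts the choice of $A$.

Hence $|A|\le\dim K_J-\dim K_{J\cup A}$. Apply the induction hypothesis to $J\cup A$. □

### Error bounds

**Proposition 2.6.** *If $I$ is irregular, then $e_I\asymp\omega$ for some modulus $\omega$.*

**Proof.** The function $e_I$ is nondecreasing, and $e_I(0+)=0$ by compactness. Let $z$ be the projection of $x$ onto $K_I$, so that $\|z\|\le\|x\|$. Replacing $x$ by $z+\lambda(x-z)$ shows that $e_I(\lambda\epsilon)\ge\lambda e_I(\epsilon)$ for $\lambda\in[0,1]$. So $e_I(\epsilon)/\epsilon$ is nonincreasing, and it is unbounded because $I$ is irregular.

It follows that $e_I(t)\le(1+t/\epsilon)e_I(\epsilon)$ for all $t\geq0$ and $\epsilon>0$. The least concave majorant $\bar e$ therefore satisfies $e_I\le\bar e\le2e_I$. Take $\omega(\epsilon):=\bar e(\epsilon)+\epsilon$. □

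**Definition 2.7.** Let $\omega$ be a modulus or the identity map $\mathrm{id}$. Closed convex sets $C_i$ have an *$\omega$-bound at* $z\in\bigcap C_i$ if, for some $\kappa$ and all $x$ near $z$,
$$d\big(x,\textstyle\bigcap C_i\big)\le\kappa\,\omega\big(\max_id(x,C_i)\big).$$

Like CHIP and strong CHIP at $z$, this property depends only on the sets near $z$. An $\mathrm{id}$-bound implies every $\omega$-bound.

**Proposition 2.8.**

(i) *If $I$ has an $\omega$-bound at each nonzero point of $K_I$, then $e_I\le\kappa\omega$ for some $\kappa$. For $\omega=\mathrm{id}$, this makes $I$ regular.*

(ii) *If $I$ has strong CHIP (resp. CHIP) at each nonzero point of $K_I$, then it has strong CHIP (resp. CHIP).*

(iii) *Let $s$ be a linear functional, $H:=\{s=1\}$, and $z\in K_I\cap H$. For $K=K_I$ and $K=K_i$ $(i\in I)$, the distances $d(x,K)$ and $d(x/s(x),K\cap H)$ agree up to constant factors near $z$. The cones have an $\omega$-bound, strong CHIP, or CHIP at $z$ exactly when their sections in $H$ do.*

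**Proof.** (i): Near a point outside $K_I$, such a bound is trivial. Compactness gives one constant on the unit sphere. Homogeneity and the concavity of $\omega$ extend the bound to the ball.

(ii): Cones always have CHIP at $0$. For strong CHIP at $0$, let $y\in K_I^\ominus$. If $y$ is orthogonal to a nonzero $z\in K_I$, then $y\in\sum_iN_{K_i}(z)\subseteq\sum_iK_i^\ominus$. Otherwise $y$ is interior to $K_I^\ominus=\operatorname{cl}\sum_iK_i^\ominus$, so it again belongs to the convex set $\sum_iK_i^\ominus$.

(iii): The first statement holds because $s$ is close to $1$ and $x\mapsto x/s(x)$ is Lipschitz near $z$. Moreover, $N_K(z)$ consists of the functionals that vanish at $z$ and whose restrictions to $\ker s$ are normal to $K\cap H$ at $z$. The second statement follows. □

## 3. A local model

Fix a kind, a modulus $\omega$, and integers $q\ge1$, $p\ge2$. Let $\psi:=\omega^{-1}$, which is convex. The function $c(t):=\psi(t^2)/t^2$, with $c(0):=0$, is continuous and nondecreasing.

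On $\mathbb R^p$, consider the affine functions
$$\xi(w):=w_1,\qquad\eta(w):=2w_1+w_2+\dots+w_p-1,\qquad\ell_t:=2t\xi-t^2-\eta,$$
and the finite convex functions
$$\rho:=\max_{0\le t\le1}\ell_t,\qquad\theta:=\max_{0\le t\le1}c(t)\ell_t,\qquad
\sigma:=\begin{cases}-\eta&\text{for kind S},\\ \sqrt{\xi^2+(\eta^-)^2}-\xi&\text{for kind C},\\ 0&\text{for kind F}.\end{cases}$$
Put
$$\boxed{g:=\max\{\psi(\rho^+),\theta,\sigma\}.}$$
The *model* consists of the following $q+1$ closed convex subsets of $\mathbb R^q\times\mathbb R^p$:
$$\boxed{\begin{aligned}\Gamma&:=\{(v,w)\ge0:\ v_1+\dots+v_q\ge g(w)\},\\ \Pi_j&:=\{(v,w):\ v_j\le0,\ v_j\le v_l\text{ for all }l\},\qquad 1\le j\le q.\end{aligned}}$$
Write $D$ for their intersection, and $r(x)$ for the largest distance from $x$ to one of them. Let $O:=\mathbb R^{q+p}_+\setminus\Gamma$, and let $b$ be the second unit vector of $\mathbb R^p$.

**Theorem 3.1.**

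(i) *$O$ is bounded, and $D=0\times E$, where $E:=\{w\ge0:\rho(w)\le0\}$.*

(ii) *Every nonempty proper subcollection of the model is boundedly linearly regular.*

(iii) *The model has an $\omega$-bound at every point of $D$.*

(iv) *There are $\kappa>0$ and, for small $\epsilon>0$, points $x_\epsilon\in O$ such that $r(x_\epsilon)\le\epsilon$, $d(x_\epsilon,D)\ge\omega(\epsilon)/\kappa$, and $x_\epsilon\to(0,b)\in D$.*

(v) *The model has strong CHIP for kind S, and CHIP for kind C.*

(vi) *At $(0,b)$, the model fails strong CHIP for kind C, and fails CHIP for kind F.*

**Proof.** (i): On $E$ we have $\xi\ge0$ and $\eta=-\ell_0\ge0$, so $g=0$. On $\mathbb R^p_+\setminus E$ we have $g>0$. This identifies $D$. Since
$$\ell_t(w)=(1-t)(1+t-2w_1)-(w_2+\dots+w_p),$$
the set $\mathbb R^p_+\setminus E$ lies in $[0,1]^p$. Hence $O$ is bounded.

(ii): If $\Gamma$ is omitted, the sets are polyhedral. Suppose $\Gamma$ is present and $\Pi_l$ is omitted. Write $\Gamma=\mathbb R^{q+p}_+\cap\Gamma'$, with $\Gamma':=\{\sum v_j\ge g(w)\}$. If $v$ is the $l$th unit vector, then $(v,b)$ lies in the orthant, in each $\Pi_j$ with $j\ne l$, and in the interior of $\Gamma'$. Apply Fact 2.1.(i), noting that the distances to the orthant and to $\Gamma'$ are at most the distance to $\Gamma$.

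(iii): Let $\epsilon:=r(x)$, and let $(v,w)$ be the projection of $x$ onto $\Gamma$. Then $0\le v_j\le2\epsilon$ for all $j$, so $\psi(\rho^+(w))\le2q\epsilon$. Also $w+\rho^+(w)b\in E$. Therefore
$$d(x,D)\le\epsilon+2q\epsilon+\omega(2q\epsilon),$$
which is at most a constant multiple of $\omega(\epsilon)$ for $\epsilon\le1$.

(iv): Let $u:=(1,-2,0,\dots,0)$. Write $\epsilon=\psi(4\delta^2)$ with $0<\delta\le\frac12$, and put $x_\epsilon:=(0,b+\delta u)$. At $b+\delta u$ we have $\xi=\delta$, $\eta=0$, $\rho=\delta^2$, and $\sigma=0$. There $\ell_t>0$ forces $t<2\delta$, so $\theta\le c(2\delta)\delta^2\le\epsilon$. Thus $0<g\le\epsilon$, which gives $x_\epsilon\in O$ and $r(x_\epsilon)\le\epsilon$. If $L$ is a Lipschitz constant of $\rho$, then
$$d(x_\epsilon,D)\ge\delta^2/L=\omega(\epsilon)/(4L).$$

(v): Fix $w\in E$, and let $N_+(w)$ be the normal cone of $\mathbb R^p_+$ at $w$. By Fact 2.1 and [9, Corollary 23.7.1],
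$$N_\Gamma(0,w)=\big(\mathbb R^q_-\times N_+(w)\big)+\mathbb R_+\big(\{(-1,\dots,-1)\}\times\partial g(w)\big).$$
The cone $N_{\Pi_j}(0,w)$ lies in $\mathbb R^q\times0$ and contains the $j$th unit vector. So the normal cones of the model add up to $\mathbb R^q\times M(w)$, where
$$M(w):=N_+(w)+\mathbb R_+\partial g(w)\subseteq N_E(w).$$
Strong CHIP at $(0,w)$ thus means $M(w)=N_E(w)$, and CHIP means $\operatorname{cl}M(w)=N_E(w)$.

If $\rho(w)<0$, then $N_E(w)=N_+(w)$ and we are done. Let $\rho(w)=0$. The maximum defining $\rho(w)$ is attained only at $t=\min\{w_1,1\}$, and $\rho(2b)<0$. Hence
$$N_E(w)=N_+(w)+\mathbb R_+\nabla\ell_t.$$

*Case 1: $t>0$.* The affine minorant $c(t)\ell_t$ of $g$ agrees with $g$ at $w$. So $\nabla\ell_t\in M(w)$.

*Case 2: $t=0$.* Now $\xi(w)=\eta(w)=0$ and $\nabla\ell_0=-\nabla\eta$. For kind S, the minorant $-\eta$ gives $-\nabla\eta\in M(w)$. For kind C, use the minorants $(\cos\alpha-1)\xi-(\sin\alpha)\eta$, where $0<\alpha<\pi/2$. Dividing their gradients by $\sin\alpha$ and letting $\alpha\downarrow0$ gives $-\nabla\eta\in\operatorname{cl}M(w)$.

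(vi): The point $b$ falls under Case 2, so $-\nabla\eta\in N_E(b)$. Put $\beta:=2|\xi|+|\eta|$, which is at most a constant multiple of $\|w-b\|$. Since $\ell_t\le\beta-t^2$, near $b$ we have
$$0\le\psi(\rho^+)\le\psi(\beta),\qquad0\le\theta\le c(\sqrt\beta)\,\beta.$$
Both functions therefore have derivative zero at $b$, and $g'(b;\cdot)=\max\{0,\sigma'(b;\cdot)\}$.

For kind F, this gives $M(b)=N_+(b)$. This cone is closed and its elements have second coordinate zero, so it omits $-\nabla\eta$.

For kind C, let $\lambda>0$. The direction $h:=u-\lambda b$ is tangent to $\mathbb R^p_+$ at $b$, and
$$\langle-\nabla\eta,h\rangle=\lambda,\qquad g'(b;h)=\sqrt{1+\lambda^2}-1\le\lambda^2/2.$$
If $-\nabla\eta\in N_+(b)+\mu\,\partial g(b)$ for some $\mu\ge0$, then $\lambda\le\mu\lambda^2/2$ for all $\lambda>0$. This is false for small $\lambda$. □

**Remark 3.2.** The set $E$ has a corner with a curved side, as does the quarter circle of [4, Section 4]. The term $\psi(\rho^+)$ fixes the error bound. The term $\theta$ supplies the normals along the curved side, with weights too small to improve that bound. The term $\sigma$ decides whether the limiting normal at the corner is attained, only approximated, or missed.

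## 4. Every profile occurs

In this section,
$$\boxed{2\le k\le m\quad\text{and}\quad n\in\{m+2,\,2k\}.}$$
We start from $m$ polyhedral cones and cut one small copy of $O$ out of them for each member of the profile.

**Proposition 4.1.** *There are an $n$-dimensional space $X$, linear functionals $a_1,\dots,a_m$, and, for each $I\subseteq[m]$ with $2\le|I|\le k$, a vector $x_I\ne0$ and a linear functional $h_I$, such that:*

(i) *$l\mapsto a_l(x_I)$ attains its minimum exactly on $I$;*

(ii) *for $i\in I$, the functionals $a_j-a_i$, $j\in I\setminus\{i\}$, are linearly independent;*

(iii) *$h_I(x_I)=0$, and $h_I(x_J)>0$ whenever $I\subsetneq J$.*

**Proof.** *Case 1: $n=2k$.* We use the polynomials familiar from cyclic polytopes [5]. Let $X$ consist of all $f(t)=\sum_{\nu=1}^{2k}f_\nu t^\nu$, and set
$$a_l(f):=f(l),\qquad x_I:=\prod_{i\in I}(t-i)^2-\prod_{i\in I}i^2,\qquad h_I(f):=\sum_{\nu>2|I|}f_\nu R^\nu.$$
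Item (i) is clear, and (ii) follows by interpolation. Item (iii) holds for large $R$, since $x_J$ is monic of degree $2|J|$.

*Case 2: $n=m+2$.* Let $X:=\mathbb R^{m-1}\times\mathbb R^3$ have coordinates $a_1,\dots,a_{m-1},z_0,z_1,z_2$, and put $a_m:=0$. Choose distinct reals $t_I$. Define $x_I$ by $a_l(x_I)=\mathbf 1_I(m)-\mathbf 1_I(l)$ and $(z_0,z_1,z_2)(x_I)=(1,t_I,t_I^2)$. Then (i) and (ii) hold. The functional $h_I:=z_2-2t_Iz_1+t_I^2z_0$ satisfies $h_I(x_J)=(t_J-t_I)^2$. □

**Theorem 4.2.** *Every profile on $[m]$ whose members have at most $k$ elements is realized by closed convex cones in $\mathbb R^n$.*

**Proof.** Let $\mathcal I$ be the profile, and take the data of Proposition 4.1. For $I\in\mathcal I$, let $\Gamma_I$ and $O_I$ come from the model with the kind and modulus assigned to $I$, and with
$$q=|I|-1,\qquad p=n-|I|\ge2.$$

*Claim 1: For $I\in\mathcal I$ and $i:=\min I$, there are linear coordinates $(s^I,v^I,w^I)\in\mathbb R\times\mathbb R^q\times\mathbb R^p$ on $X$ such that*

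- *$x_I=(1,0,0)$ and $v^I=(a_j-a_i)_{j\in I\setminus\{i\}}$;*
- *$s^I$ and all components of $w^I$ are positive at $x_J$ whenever $i\in J\in\mathcal I\setminus\{I\}$.*

At such an $x_J$, the sum $\sum_jv^I_j$ is nonnegative, and it is positive unless $I\subsetneq J$. So for large $R$, the functional $h:=h_I+R\sum_jv_j^I$ vanishes at $x_I$ and is positive at all these $x_J$. The functionals with these two properties thus form a nonempty open subset of the annihilator of $x_I$. Choose the components of $w^I$ in this subset so as to complete $v^I$ to a basis of the annihilator. To obtain $s^I$, add a large multiple of $h$ to any functional equal to $1$ at $x_I$. This proves Claim 1.

The $x_I$ lie on distinct rays, by Proposition 4.1.(i). Choose pairwise disjoint open sets $U_I\ni x_I$ $(I\in\mathcal I)$, invariant under positive scaling, such that on $U_I$:

- $s^I>0$, and $a_l>a_j$ for $l\notin I$ and $j\in I$;
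- $s^J$ and all components of $w^J$ are positive whenever $J\in\mathcal I\setminus\{I\}$ and $\min J\in I$.

This is possible because these strict inequalities hold at $x_I$. Since $O_I$ is bounded, we may multiply $v^I$ and $w^I$ by a large positive constant to arrange that $1\times\operatorname{cl}O_I\subseteq U_I$. In these coordinates, put
$$Z_I:=\{\lambda(1,o):\lambda>0,\ o\in O_I\},\qquad G_I:=\{(s^I,v^I,w^I)\ge0\}\setminus Z_I.$$
Note that $\operatorname{cl}Z_I\subseteq U_I\cup\{0\}$.

The cone $G_I$ is closed, because $Z_I$ is relatively open in the orthant. Its part in $\{s^I>0\}$ is generated by $1\times\Gamma_I$, hence convex. That part is dense in $G_I$, because $O_I$ is bounded. So $G_I$ is convex. Define closed convex cones
$$\boxed{P_i:=\{x:a_i(x)\le a_l(x)\text{ for all }l\},\qquad K_i:=P_i\cap\bigcap_{I\in\mathcal I,\ \min I=i}G_I.}$$
Since $v^I\ge0$ on $P_{\min I}$, we have
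$$K_i=Q_i\setminus\bigcup_{\min I=i}Z_I,\quad\text{where}\quad Q_i:=P_i\cap\bigcap_{\min I=i}\{s^I\ge0,\ w^I\ge0\}\tag{$*$}$$
is polyhedral.

*Claim 2: Let $I\in\mathcal I$. The cones $K_l$ with $l\notin I$ miss $U_I$. On $U_I\cap\{s^I=1\}$, the cones indexed by $I$ coincide with the model for $I$.*

The first assertion holds already for $P_l$. Let $j\in I$. On $U_I$, the constraints in $(*)$ that come from members $J\ne I$ with $\min J=j$ hold automatically. So do the inequalities $a_j\le a_l$ for $l\notin I$. For $j=\min I$, the remaining constraints describe $G_I$, whose section is $\Gamma_I$. For $j\ne\min I$, they read $v_j^I\le0$ and $v^I_j\le v^I_l$, which describes $\Pi_j$. This proves Claim 2.

*Claim 3: Let $\emptyset\neq J\subseteq[m]$ and $0\ne z\in K_J$. Unless $J\in\mathcal I$ and $z\in U_J$, the subcollection $J$ has an $\mathrm{id}$-bound and strong CHIP at $z$.*

If $z$ lies in no $U_I$, then each $K_i$ agrees with $Q_i$ near $z$, and Fact 2.1 applies. If $z\in U_I$, then $J\subseteq I$ by Claim 2, and $J\ne I$ by assumption. Rescale $z$ so that $s^I(z)=1$. Now use Claim 2, Theorem 3.1.(ii), and Proposition 2.8.(iii). This proves Claim 3.

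By Claim 3 and Proposition 2.8.(i), every nonempty $J\notin\mathcal I$ is regular.

Finally, let $I\in\mathcal I$. Claim 3 covers the nonzero points of $K_I$ outside $U_I$. At points inside $U_I$, which include $(1,0,b)$, Claim 2 and Proposition 2.8.(iii) transfer Theorem 3.1 to the cones. Hence $I$ has an $\omega_I$-bound at every nonzero point, and $e_I\le\kappa\omega_I$.

The points $(1,x_\epsilon)$, scaled into the unit ball by a fixed factor, give the reverse estimate. Thus $e_I\asymp\omega_I$, and $I$ is irregular. It is of the assigned kind by Theorem 3.1.(v), (vi) and Proposition 2.8.(ii). □

**Corollary 4.3.** *For every modulus $\omega$ and every kind, two closed convex cones in $\mathbb R^4$ form a pair of that kind with $e_{\{1,2\}}\asymp\omega$.*

**Proof.** Take $m=k=2$. □

**Remark 4.4.** By Proposition 2.6, irregular pairs with strong CHIP in $\mathbb R^4$ thus display every order of error bound that an irregular finite collection of closed convex cones can have in any Euclidean space. Also, if each $\omega_I$ is a rational power of $\epsilon$, then the cones of Theorem 4.2 are semialgebraic.

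## 5. Optimality of $m+2$

For two cones and $n=3$, the following is [4, Theorem 5.1].

**Theorem 5.1.** *Let $K_1,\dots,K_m$ be closed convex cones in $\mathbb R^n$, and suppose every subcollection of at most $n-2$ cones is regular. If the whole collection has CHIP, then it is regular.*

**Proof.** Put $I:=[m]$. By Proposition 2.4, we may assume $\dim K_I\ge3$. For each $l\in I$, Proposition 2.5 with $J=\{l\}$ gives a set $M_l\ni l$ with $\operatorname{ri}K_I\subseteq\operatorname{ri}K_{M_l}$ and
$$|M_l|\le1+\dim K_l-\dim K_{M_l}\le n-2.$$
The sets $M_l$ are regular and cover $I$. Apply Proposition 2.3. □

**Corollary 5.2.** *For $2\le k\le m$, we have $n(m,k)\ge k+2$. In particular, $n(m,m)=m+2$.*

**Proof.** Consider a profile whose only member is $[k]$, of kind S. Theorem 5.1, applied to the first $k$ cones, excludes a realization in dimension at most $k+1$. The upper bound is Theorem 4.2. □

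## 6. Optimality of $2k$

Fix $k\ge2$. Let $\Sigma$ be the $(k-1)$-skeleton of the simplex with vertex set $[2k+1]$.

**Fact 6.1 (van Kampen–Flores).** *Every continuous map $\Sigma\to\mathbb R^{2k-2}$ takes the same value at two points that lie in disjoint faces.*

**Proof.** See [8, Theorem 5.1.1]. □

Let $\Lambda$ be the set of the $4^k-1$ nonempty faces of $\Sigma$. We use $k^{k+1}$ indices for each face:
$$\boxed{\Omega:=\Lambda\times[k^{k+1}].}$$
A subset of $\Omega$ is a *chain* if the first components of its elements are distinct and totally ordered by inclusion.

**Theorem 6.2.** *Let $(K_i)_{i\in\Omega}$ be closed convex cones in $X$ such that:*

(a) *every $I\subseteq\Omega$ with $|I|=k$ has CHIP but not strong CHIP;*

(b) *every $J\subseteq\Omega$ with $1\le|J|<k$ has strong CHIP, and is regular if and only if it is a chain.*

*Then $\dim X\ge2k$.*

**Proof.** By Proposition 2.4, $\dim K_I\ge3$ whenever $|I|=k$.

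*Claim 1: If $|I|=k$ and $T\subsetneq I$, then some $l\in I\setminus T$ satisfies*
$$\dim K_{T\cup\{l\}}\ge\dim K_I+k-|T|-1.$$

For each $l\in I\setminus T$, apply Proposition 2.5 to $T\cup\{l\}\subseteq I$, obtaining a set $M_l$. These sets cover $I$. If all were proper subsets of $I$, then (b) and Proposition 2.3 would give $I$ strong CHIP. So $M_l=I$ for some $l$, which proves Claim 1.

In particular,
$$\dim K_J-\dim K_I\ge k-|J|-1\qquad(\emptyset\ne J\subseteq I,\ |I|=k).\tag{1}$$

*Claim 2: One can select one index for each face so that every nonempty chain $J$ of selected indices satisfies*
$$\dim K_J\ge k-|J|+3.\tag{2}$$

For $T\subseteq\Omega$ with $|T|<k$, call $l\notin T$ *bad for $T$* if $\dim K_{T\cup\{l\}}<k-|T|+2$. Fewer than $k-|T|$ indices are bad for $T$. Otherwise, adjoining $k-|T|$ of them to $T$ would give a set $I$ that contradicts Claim 1.

Treat the faces in order of increasing size. When we reach a face $\phi$, consider the chains $T$ of indices already selected for proper faces of $\phi$, including the empty chain. Each has fewer than $k$ elements. Each is encoded by an ordered partition of $\phi$, so there are at most $k^k$ of them. Together they have fewer than $k^{k+1}$ bad indices. Select an index for $\phi$ that is bad for none of them. This proves Claim 2.

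From now on, "chain" means a nonempty chain of selected indices. Write $V_J:=\operatorname{span}K_J$.

*Claim 3: There are vectors $y_J\in\operatorname{ri}K_J$, one for each chain, such that for every chain $J$ and every set $\mathcal S$ of other chains,*
$$y_J\in\operatorname{span}\{y_L:L\in\mathcal S\}\ \Longrightarrow\ V_J\subseteq\operatorname{span}\{y_L:L\in\mathcal S\}.\tag{3}$$

Consider tuples $(y_J)\in\prod_JV_J$. For a given set of chains, the tuples whose corresponding vectors have the largest possible rank form a dense open set, since rank is detected by minors. Choose a tuple in the open set $\prod_J\operatorname{ri}K_J$ that maximizes all these ranks. If (3) failed, then changing $y_J$ would increase the rank belonging to $\mathcal S\cup\{J\}$. This proves Claim 3.

The vertices of the second barycentric subdivision of $\Sigma$ correspond to the chains. Let $f:\Sigma\to X$ send the vertex $J$ to $y_J$ and be affine on each simplex of that subdivision. Every $z\in\Sigma$ lies in the relative interior of one such simplex, say with vertices $J=J_1\subsetneq\dots\subsetneq J_\nu$. Since $K_{J_\alpha}\subseteq K_J$,
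$$f(z)=\sum_{\alpha=1}^\nu\lambda_\alpha y_{J_\alpha}\in\operatorname{ri}K_J,\qquad\lambda_\alpha>0,\qquad\nu\le k-|J|+1.\tag{4}$$
Moreover $f(z)\ne0$. Otherwise (3) would give $\dim K_J\le\nu-1$, contrary to (2).

Suppose now that $\dim X\le2k-1$, and regard $X$ as a subspace of $\mathbb R^{2k-1}$. The image of $f$ lies in finitely many subspaces of dimension at most $k<2k-1$. So $f/\|f\|$ misses a point of the sphere $S^{2k-2}$, and stereographic projection lets us apply Fact 6.1. We obtain points $z,z'$ in disjoint faces of $\Sigma$ with
$$f(z)=\mu f(z')\quad\text{for some }\mu>0.\tag{5}$$

Let $J=J_1\subsetneq\dots\subsetneq J_\nu$ and $J'=J'_1\subsetneq\dots\subsetneq J'_{\nu'}$ belong to $z$ and $z'$ as in (4). Each face occurring in $J_\nu$ is disjoint from each face occurring in $J'_{\nu'}$. Hence these $\nu+\nu'$ chains are distinct, $J\cap J'=\emptyset$, and $J\cup J'$ is not a chain. By (4) and (5),
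$$\operatorname{ri}K_J\cap\operatorname{ri}K_{J'}\ne\emptyset.$$

*Case 1: $|J|+|J'|\le k$.* Both $J$ and $J'$ are regular by (b). So $J\cup J'$ is regular by Proposition 2.3. This contradicts (a) or (b).

*Case 2: $|J|+|J'|>k$.* Choose $I$ with $J\subseteq I\subseteq J\cup J'$ and $|I|=k$. Fact 2.2.(ii) gives $V_J\cap V_{J'}\subseteq\operatorname{span}K_I$. By (1) and (2),
$$\dim(V_J+V_{J'})\ge(\dim K_J-\dim K_I)+\dim K_{J'}\ge2k+2-|J|-|J'|\ge\nu+\nu'.$$
On the other hand, (5) is a linear dependence among the $\nu+\nu'$ vectors $y_{J_\alpha}$ and $y_{J'_\beta}$, in which $y_J$ and $y_{J'}$ have nonzero coefficients. By (3), the span of these vectors contains both $V_J$ and $V_{J'}$. Hence
$$\dim(V_J+V_{J'})\le\nu+\nu'-1.$$

Both cases are impossible, so $\dim X\ge2k$. □

**Corollary 6.2.** *If $k\ge2$ and $m\ge4^kk^{k+1}$, then $n(m,k)=2k$.*

**Proof.** Regard $\Omega$ as a subset of $[m]$. Assign kind C to its $k$-element subsets, and kind S to its smaller subsets that are not chains. Choose any moduli. By Theorem 6.2, a realization of this profile needs dimension at least $2k$. Theorem 4.2 gives the matching upper bound. □

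**Remark 6.3.** We make no claim that the threshold on $m$ is best possible. For $3\le k<m<4^kk^{k+1}$, our results give only $k+2\le n(m,k)\le\min\{m+2,2k\}$.

## References

[1] A. G. Bakan: Nonemptiness of classes of normal pairs of cones of transfinite order, Ukrainian Mathematical Journal 41 (1989) 462–466.

[2] A. Bakan, F. Deutsch, W. Li: Strong CHIP, normality, and linear regularity of convex sets, Transactions of the American Mathematical Society 357 (2005) 3831–3863.

[3] H. H. Bauschke, J. M. Borwein, W. Li: Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, Mathematical Programming 86 (1999) 135–160.

[4] H. H. Bauschke, J. M. Borwein, P. Tseng: Bounded linear regularity, strong CHIP, and CHIP are distinct properties, Journal of Convex Analysis 7 (2000) 395–412.

[5] D. Gale: Neighborly and cyclic polytopes, Proceedings of Symposia in Pure Mathematics 7 (1963) 225–232.

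[6] S. B. Lindstrom, B. F. Lourenço, T. K. Pong: Error bounds, facial residual functions and applications to the exponential cone, arXiv:2010.16391.

[7] B. F. Lourenço, V. Roshchina, J. Saunderson: Amenable cones are particularly nice, arXiv:2011.07745.

[8] J. Matoušek: Using the Borsuk–Ulam Theorem, Springer, Berlin, 2003.

[9] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton, 1970.

[10] V. Roshchina, L. Tunçel: Facially dual complete (nice) cones and lexicographic tangents, arXiv:1704.06368.

[11] M. Tancer: $d$-representability of simplicial complexes of fixed dimension, arXiv:1107.1170.
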